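\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HHH}{\boldsymbol{\mathcal{H}}}
\newcommand{\GGG}{\boldsymbol{\mathcal{G}}}
\newcommand{\XXX}{\boldsymbol{\mathcal{X}}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\RP}{\left[0,+\infty\right[}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\weakly}{\rightharpoonup}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
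\numberwithin{equation}{section}

\begin{document}

\title{\sffamily A Short Convergence Proof for an Asynchronous\\
Block-Iterative Nash Equilibrium Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bfseries Abstract.}
We give a short elementary proof of the weak convergence of the
asynchronous block-iterative method of B\`ui and Combettes for modular
convex Nash equilibrium problems. It rests on one estimate, applied first
along the iterates and then at a weak cluster point. Neither warped
resolvents nor maximal monotonicity are used.

\section{Introduction}
\label{sec:1}

Let $I$ be a nonempty finite set of players, and let player $i\in I$ choose
a strategy $x_i$ in a real Hilbert space $\HH_i$. Given a profile
$\bs{x}=(x_i)_{i\in I}$ in $\HHH=\bigoplus_{i\in I}\HH_i$, we write
$(y_i;\bs{x}_{\smallsetminus i})$ for the profile obtained by substituting
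$y_i\in\HH_i$ for $x_i$. A Nash equilibrium \cite{Nash51} is a profile at
which no such substitution lowers the loss of the player who makes it.
B\`ui and Combettes \cite{Modu22} studied the following model, in which
$\Gamma_0(\HH)$ stands for the proper lower semicontinuous convex functions
from a real Hilbert space $\HH$ to $\left]-\infty,+\infty\right]$.

\begin{problem}
\label{prob:1}
Let $(\GG_k)_{k\in K}$ be a finite family of real Hilbert spaces with
direct sum $\GGG$. The data are:
\begin{enumerate}[label={\rm[\alph*]}]
\item
Functions $\varphi_i\in\Gamma_0(\HH_i)$, for $i\in I$.
\item
Functions $\bs{f}_i\colon\HHH\to\RR$, for $i\in I$, each convex and
differentiable in its $i$th variable, whose partial gradients form a
monotone Lipschitzian operator
$\bs{G}\colon\HHH\to\HHH\colon
\bs{x}\mapsto(\nabla_i\bs{f}_i(\bs{x}))_{i\in I}$.
\item
Functions $g_k\in\Gamma_0(\GG_k)$ and bounded linear operators
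$\bs{L}_k\colon\HHH\to\GG_k$, for $k\in K$.
\end{enumerate}
One seeks $\bs{x}\in\HHH$ such that
\begin{equation}
\label{e:nash}
(\forall i\in I)\quad
x_i\in\underset{y_i\in\HH_i}{\operatorname{Argmin}}\;\;
\varphi_i(y_i)+\bs{f}_i(y_i;\bs{x}_{\smallsetminus i})
+\sum_{k\in K}g_k\big(\bs{L}_k(y_i;\bs{x}_{\smallsetminus i})\big).
\end{equation}
\end{problem}

The main result of \cite{Modu22} is the weak convergence of an algorithm
for Problem~\ref{prob:1} which activates only some of the functions at each
iteration and accepts outdated information. It belongs to the family of
half-space projection methods \cite{Acta24,Solo99}, whose first
asynchronous block-iterative member is due to Combettes and Eckstein
\cite{MaPr18}. The only proof known to us is the original one. There, a
primal-dual operator is shown to be maximally monotone through a sum
theorem, and the surjectivity of strongly monotone operators provides
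auxiliary points at which the algorithm evaluates warped resolvents. These
points are shown to approach the iterates with the help of
\cite[Lemma~A.3]{Sadd22}, and the conclusion is drawn from the convergence
theorem \cite[Theorem~4.2]{Jmaa20}. The analyses of related methods in
\cite{Buim22,Warp21,Mada26,Marc26} also rely on the maximal monotonicity of
a sum.

We prove the theorem in full, under the same hypotheses, without any of
these tools. Section~\ref{sec:2} lists the textbook facts that are needed.
In Section~\ref{sec:3} we pass to the space $\HHH\oplus\GGG$, as in
\cite{Modu22}. Section~\ref{sec:4} contains the theorem, the estimate on
which it rests (Proposition~\ref{p:2}), and its proof. The origin of the
ideas we borrow is recorded in Remark~\ref{r:3}.

\section{Notation}
\label{sec:2}

Our conventions are those of \cite{Livre1}. Let $\HH$ be a real Hilbert
space with scalar product $\scal{\cdot}{\cdot}$; weak convergence is
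written $\weakly$. An operator $A\colon\HH\to2^{\HH}$ is monotone if
$\scal{x-y}{x^*-y^*}\geq0$ whenever $x^*\in Ax$ and $y^*\in Ay$, and its
inverse is defined by $x\in A^{-1}x^*\Leftrightarrow x^*\in Ax$. For
$\varphi\in\Gamma_0(\HH)$, the relation $x^*\in\partial\varphi(x)$ means
that $\varphi(y)\geq\varphi(x)+\scal{y-x}{x^*}$ for every $y\in\HH$. Adding
two such inequalities shows that $\partial\varphi$ and
$(\partial\varphi)^{-1}$ are monotone. We use the following facts from
\cite{Livre1}. For every $x\in\HH$ and $\gamma\in\RPP$, the function
$\gamma\varphi+\|\cdot-x\|^2/2$ has a unique minimizer
$\prox_{\gamma\varphi}x$, and
\begin{equation}
\label{e:prox}
\gamma^{-1}(x-\prox_{\gamma\varphi}x)\in
\partial\varphi(\prox_{\gamma\varphi}x).
\end{equation}
The gradient of a differentiable convex function is a subgradient. A
bounded sequence in $\HH$ has a weak sequential cluster point, and it
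converges weakly if it has only one.

\section{Kuhn--Tucker points}
\label{sec:3}

Set $\bs{L}\colon\HHH\to\GGG\colon\bs{x}\mapsto(\bs{L}_k\bs{x})_{k\in K}$,
let $\Pi_i\colon\HHH\to\HH_i$ be the $i$th coordinate map, and let $\bs{Z}$
be the set of points $(\bs{x},\bs{v}^*)$ in $\XXX=\HHH\oplus\GGG$ such that
\begin{equation}
\label{e:kt}
\begin{cases}
(\forall i\in I)\;\;
-\nabla_i\bs{f}_i(\bs{x})-\Pi_i(\bs{L}^*\bs{v}^*)\in\partial\varphi_i(x_i)\\
(\forall k\in K)\;\;v_k^*\in\partial g_k(\bs{L}_k\bs{x}).
\end{cases}
\end{equation}
In \cite{Modu22} the second line reads
$\bs{L}_k\bs{x}\in\partial g_k^*(v_k^*)$, which is the same condition since
$\partial g_k^*=(\partial g_k)^{-1}$ \cite[Corollary~16.30]{Livre1}. The
next statement is \cite[Proposition~4.1]{Modu22}; we derive it from the
definition of a subgradient.

\begin{proposition}
\label{p:1}
If $(\bs{x},\bs{v}^*)\in\bs{Z}$, then $\bs{x}$ solves Problem~\ref{prob:1}.
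\end{proposition}
\begin{proof}
Let $i\in I$, $y_i\in\HH_i$, and $\bs{y}=(y_i;\bs{x}_{\smallsetminus i})$.
By \eqref{e:kt} and the convexity of $\bs{f}_i$ in its $i$th variable,
\begin{align*}
\varphi_i(y_i)&\geq\varphi_i(x_i)
-\scal{y_i-x_i}{\nabla_i\bs{f}_i(\bs{x})+\Pi_i(\bs{L}^*\bs{v}^*)},\\
\bs{f}_i(\bs{y})&\geq\bs{f}_i(\bs{x})
+\scal{y_i-x_i}{\nabla_i\bs{f}_i(\bs{x})},\\
\textstyle\sum_{k\in K}g_k(\bs{L}_k\bs{y})
&\geq\textstyle\sum_{k\in K}g_k(\bs{L}_k\bs{x})
+\scal{\bs{y}-\bs{x}}{\bs{L}^*\bs{v}^*}.
\end{align*}
Since $\bs{y}-\bs{x}$ vanishes outside its $i$th component, the scalar
products cancel upon addition, and we obtain \eqref{e:nash}.
\end{proof}

Regard $I$ and $K$ as disjoint, and index the components of $\XXX$ by
$J=I\cup K$. Set $P_i=\partial\varphi_i$ for $i\in I$, set
$P_k=(\partial g_k)^{-1}$ for $k\in K$, and define
\begin{equation}
\label{e:M}
\bs{Q}=(Q_j)_{j\in J}\colon(\bs{x},\bs{v}^*)\mapsto
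(\bs{G}\bs{x}+\bs{L}^*\bs{v}^*,-\bs{L}\bs{x})
\quad\text{and}\quad
\bs{M}\colon\bs{z}\mapsto\bs{Q}\bs{z}+\prod_{j\in J}P_jz_j.
\end{equation}
Then $\bs{Z}$ is the set of zeros of $\bs{M}$, the operator $\bs{Q}$ is
Lipschitzian, say with constant $\kappa$, and, for all
$\bs{z}=(\bs{x},\bs{v}^*)$ and $\bs{w}=(\bs{y},\bs{u}^*)$ in $\XXX$,
\begin{equation}
\label{e:Q}
\scal{\bs{z}-\bs{w}}{\bs{Q}\bs{z}-\bs{Q}\bs{w}}
=\scal{\bs{x}-\bs{y}}{\bs{G}\bs{x}-\bs{G}\bs{y}}\geq0.
\end{equation}
Hence $\bs{M}$ is monotone.

\section{Algorithm}
\label{sec:4}

Here is \cite[Theorem~5.1]{Modu22}. The sets $I_n$ and $K_n$ are assumed
there to be nonempty, which will not be needed.

\begin{theorem}[B\`ui and Combettes]
\label{t:1}
In Problem~\ref{prob:1}, let $(\chi_i)_{i\in I}$ in $\RP$ satisfy
\begin{equation}
\label{e:chi}
(\forall\bs{x}\in\HHH)(\forall\bs{y}\in\HHH)\quad
\scal{\bs{x}-\bs{y}}{\bs{G}\bs{x}-\bs{G}\bs{y}}
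\leq\sum_{i\in I}\chi_i\|x_i-y_i\|^2.
\end{equation}
Fix $\alpha\in\RPP$ and $\varepsilon\in\left]0,1\right[$ with
$1/\varepsilon>\alpha+\max_{i\in I}\chi_i$, two integers $D$ and $m$ in
$\NN$, and a point $(\bs{x}_0,\bs{v}_0^*)\in\XXX$. Assume that
$\bs{Z}\neq\varnothing$ and that, for all $n\in\NN$, $i\in I$, and
$k\in K$:
\begin{enumerate}[label={\rm[\alph*]}]
\item
\label{t:1a}
$\lambda_n\in[\varepsilon,2-\varepsilon]$,
$\gamma_{i,n}\in[\varepsilon,1/(\chi_i+\alpha)]$, and
$\mu_{k,n}\in[\alpha,1/\varepsilon]$.
\item
\label{t:1b}
$c_i(n)$ and $d_k(n)$ belong to $\NN\cap[n-D,n]$.
\item
\label{t:1c}
$I_n\subset I$, $K_n\subset K$, $I_0=I$, $K_0=K$,
$\bigcup_{l=n}^{n+m}I_l=I$, and $\bigcup_{l=n}^{n+m}K_l=K$.
\end{enumerate}
Iterate
\begin{equation}
\label{e:alg}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
\text{for every}\;i\in I_n\\
\left\lfloor
\begin{array}{l}
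x_{i,n}^*=x_{i,c_i(n)}-\gamma_{i,c_i(n)}\big(
\nabla_i\bs{f}_i(\bs{x}_{c_i(n)})+\Pi_i(\bs{L}^*\bs{v}_{c_i(n)}^*)\big)\\
a_{i,n}=\prox_{\gamma_{i,c_i(n)}\varphi_i}x_{i,n}^*;\quad
a_{i,n}^*=\gamma_{i,c_i(n)}^{-1}(x_{i,n}^*-a_{i,n})
\end{array}
\right.\\
\text{for every}\;i\in I\smallsetminus I_n\colon\;
(a_{i,n},a_{i,n}^*)=(a_{i,n-1},a_{i,n-1}^*)\\
\text{for every}\;k\in K_n\\
\left\lfloor
\begin{array}{l}
y_{k,n}^*=\mu_{k,d_k(n)}v_{k,d_k(n)}^*+\bs{L}_k\bs{x}_{d_k(n)}\\
b_{k,n}=\prox_{\mu_{k,d_k(n)}g_k}y_{k,n}^*;\quad
b_{k,n}^*=\mu_{k,d_k(n)}^{-1}(y_{k,n}^*-b_{k,n})
\end{array}
\right.\\
\text{for every}\;k\in K\smallsetminus K_n\colon\;
(b_{k,n},b_{k,n}^*)=(b_{k,n-1},b_{k,n-1}^*)\\
\bs{t}_n^*=\bs{a}_n^*+\bs{G}\bs{a}_n+\bs{L}^*\bs{b}_n^*;\quad
\bs{t}_n=\bs{b}_n-\bs{L}\bs{a}_n\\
\pi_n=\scal{\bs{a}_n-\bs{x}_n}{\bs{t}_n^*}
+\scal{\bs{t}_n}{\bs{b}_n^*-\bs{v}_n^*}\\
\theta_n=
\begin{cases}
\lambda_n\pi_n/\big(\|\bs{t}_n\|^2+\|\bs{t}_n^*\|^2\big),
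&\text{if}\;\pi_n<0;\\
0,&\text{otherwise}
\end{cases}\\
\bs{x}_{n+1}=\bs{x}_n+\theta_n\bs{t}_n^*;\quad
\bs{v}_{n+1}^*=\bs{v}_n^*+\theta_n\bs{t}_n.
\end{array}
\right.
\end{array}
\end{equation}
Then $(\bs{x}_n,\bs{v}_n^*)_{n\in\NN}$ converges weakly to a point in
$\bs{Z}$. In particular, $(\bs{x}_n)_{n\in\NN}$ converges weakly to a
solution to Problem~\ref{prob:1}.
\end{theorem}

Our argument departs from that of \cite{Modu22} on two points.
\begin{itemize}
\item
{\bfseries Delays:}
The age of the data and the length of the projection step are bounded by
one number $\eta$, and a quadratic inequality shows that the residuals are
$O(\eta)$. This replaces the auxiliary points and the warped proximal
convergence theorem.
\item
{\bfseries Cluster points:}
We run the inner loops of \eqref{e:alg} once from a weak cluster point and
apply the same inequality with $\eta=0$. This replaces the sum theorem and
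the weak--strong closedness of maximally monotone graphs.
\end{itemize}

The two inner loops perform the same operation. Set $\chi_k=0$ for
$k\in K$. Given $j\in J$ and $\bs{w}\in\XXX$, call a pair $(p_j,p_j^*)$ an
\emph{evaluation of block $j$ at $\bs{w}$} if, for some
$\omega_j\in[\chi_j+\alpha,1/\varepsilon]$,
\begin{equation}
\label{e:eval}
p_j^*=\omega_j(w_j-p_j)-Q_j\bs{w}\in P_jp_j.
\end{equation}
Evaluations exist at every $\bs{w}=(\bs{x},\bs{v}^*)$, and the inner loops
compute them. Indeed, take $\gamma\in[\varepsilon,1/(\chi_i+\alpha)]$ and
$\mu\in[\alpha,1/\varepsilon]$. The first loop, run from $\bs{w}$, returns
$a=\prox_{\gamma\varphi_i}(x_i-\gamma Q_i\bs{w})$ and
$a^*=\gamma^{-1}(x_i-a)-Q_i\bs{w}$. By \eqref{e:prox}, $(a,a^*)$ satisfies
\eqref{e:eval} with $\omega_i=1/\gamma$. The second loop returns
$b=\prox_{\mu g_k}(\mu v_k^*+\bs{L}_k\bs{x})$ and a point $b^*$ such that
$b=\mu(v_k^*-b^*)-Q_k\bs{w}$. By \eqref{e:prox}, $b^*\in\partial g_k(b)$,
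so that $(b^*,b)$ satisfies \eqref{e:eval} with $\omega_k=\mu$.

\begin{proposition}
\label{p:2}
In the setting of Theorem~\ref{t:1}, put
$\beta=(\varepsilon^{-1}+\kappa)\sqrt{\operatorname{card}J}$. Let
$\bs{z}\in\XXX$ and $\eta\in\RP$. For every $j\in J$, let $(p_j,p_j^*)$ be
an evaluation of block $j$ at a point $\bs{w}^j$ such that
$\|\bs{w}^j-\bs{z}\|\leq\eta$. Set $\bs{s}=\bs{p}^*+\bs{Q}\bs{p}$ and
suppose that $\scal{\bs{z}-\bs{p}}{\bs{s}}\leq\eta\|\bs{s}\|$. Then
\begin{equation}
\label{e:key}
\|\bs{z}-\bs{p}\|\leq\frac{3\beta}{\alpha}\eta
\quad\text{and}\quad
\|\bs{s}\|\leq\frac{4\beta^2}{\alpha}\eta.
\end{equation}
\end{proposition}
\begin{proof}
Set $\rho=\|\bs{z}-\bs{p}\|$. By \eqref{e:eval}, $\bs{s}=\bs{u}+\bs{e}$,
where
\[
\bs{u}=\big(\omega_j(z_j-p_j)\big)_{j\in J}-(\bs{Q}\bs{z}-\bs{Q}\bs{p})
\quad\text{and}\quad
\bs{e}=\big(\omega_j(w_j^j-z_j)+Q_j\bs{z}-Q_j\bs{w}^j\big)_{j\in J}.
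\]
Since $\omega_j\leq1/\varepsilon$ and $\bs{Q}$ is $\kappa$-Lipschitzian,
$\|\bs{u}\|\leq\beta\rho$ and $\|\bs{e}\|\leq\beta\eta$, whence
$\|\bs{s}\|\leq\beta(\rho+\eta)$. Since $\omega_j\geq\chi_j+\alpha$,
\eqref{e:Q} and \eqref{e:chi} give the first inequality in
\[
\alpha\rho^2\leq\scal{\bs{z}-\bs{p}}{\bs{u}}
=\scal{\bs{z}-\bs{p}}{\bs{s}}-\scal{\bs{z}-\bs{p}}{\bs{e}}
\leq\eta\|\bs{s}\|+\beta\eta\rho\leq\beta\eta(2\rho+\eta).
\]
If $\rho>\eta$, it follows that $\rho\leq3\beta\eta/\alpha$. This also holds
if $\rho\leq\eta$, because $\beta>\alpha$. Finally,
$\|\bs{s}\|\leq\beta(\rho+\eta)\leq4\beta^2\eta/\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}]
Set $\bs{z}_n=(\bs{x}_n,\bs{v}_n^*)$, $\bs{p}_n=(\bs{a}_n,\bs{b}_n^*)$,
$\bs{p}_n^*=(\bs{a}_n^*,\bs{b}_n)$, and $\bs{s}_n=(\bs{t}_n^*,\bs{t}_n)$.
Then
\[
\bs{s}_n=\bs{p}_n^*+\bs{Q}\bs{p}_n,\quad
\pi_n=\scal{\bs{p}_n-\bs{z}_n}{\bs{s}_n},\quad\text{and}\quad
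\bs{z}_{n+1}=\bs{z}_n+\theta_n\bs{s}_n.
\]
By \ref{t:1c}, the last activation of a block $j\in J$ up to iteration $n$
occurred at an iteration in $\NN\cap[n-m,n]$. Hence, by \ref{t:1a} and
\ref{t:1b}, $(p_{j,n},p_{j,n}^*)$ is an evaluation of block $j$ at some
$\bs{z}_l$ with $l\in\NN\cap[n-m-D,n]$. In particular,
$\bs{s}_n\in\bs{M}\bs{p}_n$.

\emph{Step 1: the residuals vanish.}
Set $\delta_n=-\pi_n/\|\bs{s}_n\|$ if $\pi_n<0$ and $\delta_n=0$ otherwise,
so that $\|\bs{z}_{n+1}-\bs{z}_n\|=\lambda_n\delta_n$,
$\theta_n\pi_n=\lambda_n\delta_n^2$, and $-\pi_n\leq\delta_n\|\bs{s}_n\|$.
Let $\bs{z}\in\bs{Z}$. The monotonicity of $\bs{M}$ yields
$\scal{\bs{p}_n-\bs{z}}{\bs{s}_n}\geq0$, that is,
$\scal{\bs{z}_n-\bs{z}}{\bs{s}_n}\geq-\pi_n$. Since $\theta_n\leq0$ and
$\lambda_n(2-\lambda_n)\geq\varepsilon$,
\begin{equation}
\label{e:fejer}
\|\bs{z}_{n+1}-\bs{z}\|^2
\leq\|\bs{z}_n-\bs{z}\|^2-2\theta_n\pi_n+\lambda_n^2\delta_n^2
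\leq\|\bs{z}_n-\bs{z}\|^2-\varepsilon\delta_n^2.
\end{equation}
Thus $(\|\bs{z}_n-\bs{z}\|)_{n\in\NN}$ converges for every
$\bs{z}\in\bs{Z}$ and, as $\bs{Z}\neq\varnothing$, $(\bs{z}_n)_{n\in\NN}$
is bounded and $\delta_n\to0$. Set $\eta_n=2\sum_{l=n-m-D}^{n}\delta_l$,
where $\delta_l=0$ for $l<0$. Then $\delta_n\leq\eta_n\to0$, and
$\|\bs{z}_l-\bs{z}_n\|\leq\eta_n$ for every $l\in\NN\cap[n-m-D,n]$.
Proposition~\ref{p:2} therefore applies at $\bs{z}_n$ with $\eta=\eta_n$,
and it gives
\begin{equation}
\label{e:res}
\bs{z}_n-\bs{p}_n\to\bs{0}\quad\text{and}\quad\bs{s}_n\to\bs{0}.
\end{equation}

\emph{Step 2: weak cluster points lie in $\bs{Z}$.}
Suppose that a subsequence satisfies $\bs{z}_{l_n}\weakly\bs{z}$. Evaluate
every block at $\bs{z}$ to obtain $(\bs{p},\bs{p}^*)$, and set
$\bs{s}=\bs{p}^*+\bs{Q}\bs{p}\in\bs{M}\bs{p}$. By the monotonicity of
$\bs{M}$ and \eqref{e:res},
\[
0\leq\scal{\bs{p}_{l_n}-\bs{p}}{\bs{s}_{l_n}-\bs{s}}
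\to-\scal{\bs{z}-\bs{p}}{\bs{s}}.
\]
Hence Proposition~\ref{p:2} applies with $\eta=0$. It yields
$\bs{p}=\bs{z}$ and $\bs{s}=\bs{0}$, so that $\bs{0}\in\bs{M}\bs{z}$.

\emph{Step 3: conclusion.}
Let $\bs{z}$ and $\bs{z}'$ be weak sequential cluster points of
$(\bs{z}_n)_{n\in\NN}$. Both lie in $\bs{Z}$, and therefore
\[
2\scal{\bs{z}_n}{\bs{z}-\bs{z}'}
=\|\bs{z}_n-\bs{z}'\|^2-\|\bs{z}_n-\bs{z}\|^2+\|\bs{z}\|^2-\|\bs{z}'\|^2
\]
has a limit. Computing it along the two subsequences gives
$\scal{\bs{z}}{\bs{z}-\bs{z}'}=\scal{\bs{z}'}{\bs{z}-\bs{z}'}$, that is,
$\bs{z}=\bs{z}'$. Thus $(\bs{z}_n)_{n\in\NN}$ converges weakly to a point
in $\bs{Z}$, and the last claim follows from Proposition~\ref{p:1}.
\end{proof}

\begin{remark}
\label{r:1}
By \eqref{e:res}, $(\bs{a}_n)_{n\in\NN}$ has the same weak limit as
$(\bs{x}_n)_{n\in\NN}$, as observed in \cite{Modu22}. The proof also gives
a rate, which is not stated there. For every $\bs{z}\in\bs{Z}$,
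\eqref{e:fejer} and the Cauchy--Schwarz inequality yield
$\sum_{n\in\NN}\eta_n^2\leq4(m+D+1)^2\|\bs{z}_0-\bs{z}\|^2/\varepsilon$.
Hence, by \eqref{e:key}, the residuals $\bs{s}_n\in\bs{M}\bs{p}_n$ satisfy
\begin{equation}
(\forall N\in\NN)\quad\min_{0\leq n\leq N}\|\bs{s}_n\|\leq
\frac{8\beta^2(m+D+1)\|\bs{z}_0-\bs{z}\|}{\alpha\sqrt{\varepsilon(N+1)}}.
\end{equation}
For rates in related projective splitting methods, see \cite{John19}.
\end{remark}

\begin{remark}
\label{r:2}
Of the operators $(P_j)_{j\in J}$ we used only their monotonicity and the
existence of evaluations. By Minty's theorem \cite{Mint62}, arbitrary
maximally monotone operators have both properties. The same argument thus
proves the abstract result \cite[Proposition~5.2]{Modu22}.
\end{remark}

\begin{remark}
\label{r:3}
The operators in \eqref{e:M} are those of \cite{Modu22}, in the line of
\cite{Bric11}. The two bounds on $\bs{u}$ in Proposition~\ref{p:2} express
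the Lipschitz continuity and the strong monotonicity of the kernel of
\cite{Modu22}; see also \cite{Jmaa20,Gise21}. Inequality \eqref{e:fejer}
and its use to control bounded delays come from \cite{MaPr18,Solo99}.
Delays are treated as additive errors in \cite{Buim22,Warp21,Mada26}, and a
bound on the residual by the step length, without delays, appears in the
proof of \cite[Theorem~3.5]{Marc26}. Step~2 adapts the classical argument
for the easy half of Minty's theorem \cite{Mint62}, namely that a monotone
operator with an everywhere defined resolvent is maximal. Step~3 is Opial's
argument \cite{Opia67}. Our contribution is the reduction of the whole
proof to two applications of Proposition~\ref{p:2}.
\end{remark}

\end{document}
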